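# An exact existence criterion for generalized ε-quasi solutions of convex set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized ε-quasi solutions of a set optimization problem depend on a perturbation set $G$ and a gauge $\varphi$. For compact $G$, we determine exactly the pairs $(G,\varphi)$ for which strict weak solutions of this type exist in every problem on $\mathbb R^n$ whose objective map is ℓ-convex, ℓ-outer semicontinuous, locally bounded and ℓ-bounded from below. The criterion depends on the dimension, since it involves only convex combinations of $n$ and $n+1$ points of $G$. It can hold when $G$ cannot be separated linearly from the negative ordering cone and the domination relation has cycles. For such convex problems, the norm gauge and an arbitrary set $G$, we also prove an Ekeland variational principle and show that its hypotheses are optimal.

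**Keywords:** set optimization, generalized ε-quasi solution, nonconvex perturbation set, Ekeland variational principle, nontransitive domination

## 1 Introduction

Let $f$ be a lower semicontinuous real function that is bounded from below on a nonempty closed set $C\subset\mathbb R^n$, and let $\varepsilon>0$. Following Loridan [14], a point $\bar x\in C$ is an ε-quasi solution of the problem of minimizing $f$ on $C$ if
$$f(\bar x)\le f(x)+\varepsilon\|x-\bar x\|,\quad\forall x\in C.$$
Ekeland's variational principle [5] shows that such points always exist, and that one of them lies within distance $\delta/\varepsilon$ of any given δ-minimizer.

The notion was carried over to vector problems in [9, 15], and to set optimization by Gutiérrez, López and Martínez [8]. There the objective is a map $F:\mathbb R^n\rightrightarrows\mathbb R^m$, the final space is ordered by a cone $D$, and the error is described by a set $G\subset\mathbb R^m$ and a gauge $\varphi$. A feasible point $\bar x$ is a generalized strict weak ε-quasi ℓ-solution if there are no feasible $x$ and $e\in G$ with
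$$F(\bar x)\subset F(x)+\varepsilon\varphi(x-\bar x)e+\operatorname{int}D. \tag{1}$$
To make the definition consistent, [8] assumes that $G\cap(-D)=\emptyset$. Existence is proved in [8, Theorem 4.5] by linear scalarization, under hypotheses that imply the much stronger condition
$$0\notin\operatorname{cl}(\operatorname{co}G+D). \tag{2}$$

The related existence results known to us rest on the same kind of separation, or on a transitive relation. The Ekeland principles with set perturbations in [1, 12, 13, 17, 18, 22] are based on convexity of the perturbation set or on a triangle inequality; see [10] for the underlying minimal element theorems. For improvement sets [3], Han [11] recently obtained optimal points without compactness under a positive dual margin, which is equivalent to (2). None of these results needs a convex objective. However, (2) rules out natural requirements such as "no feasible point is noticeably better for most of the objectives". For those, relation (1) may have cycles.

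In this paper we ask which pairs $(G,\varphi)$ guarantee existence. We answer the question for *convex problems*, by which we mean that $F$ is ℓ-convex, ℓ-outer semicontinuous and locally bounded. Let $\operatorname{co}_kG$ be the set of convex combinations of at most $k$ points of $G$. For compact $G$, Theorem 4.4 states that every convex problem on $\mathbb R^n$ that is ℓ-bounded from below has a generalized strict weak ε-quasi ℓ-solution if and only if
$$G^\varphi\cap(-\operatorname{int}D)=\emptyset,\qquad \operatorname{co}_nG\cap(-D)=\emptyset,\qquad \inf_{w\ne0}\frac{\varphi(w)}{\min\{1,\|w\|\}}>0.$$
Here $G^\varphi$ is an explicit subset of $\operatorname{co}_{n+1}G$. It is all of $\operatorname{co}_{n+1}G$ for $\varphi\equiv1$. For $\varphi=\|\cdot\|$ it consists of the combinations of $n+1$ points with weights at most $1/2$. So existence is governed by the dimension of the decision space, and for $n<m$ it can hold although (2) fails.

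For arbitrary $G$, the first condition alone characterizes existence in convex problems with compact feasible sets (Theorem 4.2). For $\varphi=\|\cdot\|$ it also yields an Ekeland principle for convex problems with the classical radius $\delta/\varepsilon$, starting from a δ-solution with respect to $\operatorname{co}_nG$ (Theorem 5.1). Theorem 5.2 shows that these hypotheses are optimal. Efficient and proper ε-quasi solutions exist when $G$ is compact and the criterion holds with a margin (Corollary 4.5); for these two notions we do not settle the boundary case.

The closest earlier work comes from social choice. Greenberg [7], Schofield [19] and Strnad [21] showed that voting games with convex preferences on compact convex sets have nonempty cores up to a critical dimension, determined by the Nakamura number [16]. We borrow from that literature the idea of combining Carathéodory's theorem with the maximal element argument of Fan, Browder and Sonnenschein [2, 6, 20]. In our setting the cone, the perturbation set and the gauge are general, and the feasible set may be unbounded with no coercivity assumed. Unboundedness is the main difficulty, and it is the source of the second and third conditions above.

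Section 2 collects notation and auxiliary results. Section 3 introduces the three conditions and proves their necessity. Section 4 proves their sufficiency. Section 5 contains the Ekeland principle and two applications.

## 2 Preliminaries

All spaces carry the Euclidean norm. Throughout, $D\subset\mathbb R^m$ is a solid pointed closed convex cone with positive polar cone $D^+$, and $q\in\operatorname{int}D$ is fixed. The set
$$\Xi:=\{\xi\in D^+:\langle\xi,q\rangle=1\}$$
is nonempty and compact, and we write $\sigma_\Xi(y):=\max_{\xi\in\Xi}\langle\xi,y\rangle$. Then $y\in-D$ iff $\sigma_\Xi(y)\le0$, and $y\in-\operatorname{int}D$ iff $\sigma_\Xi(y)<0$.

For sets $A,B\subset\mathbb R^m$ we write $A\le_D^\ell B$ if $B\subset A+D$, and $A\ll_D^\ell B$ if $B\subset A+\operatorname{int}D$. We write $A\lnsim_D^\ell B$ if $A\le_D^\ell B$ holds and $B\le_D^\ell A$ does not. Singletons are identified with points.

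A map $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is

- *ℓ-convex* if $F(tx+(1-t)x')\le_D^\ell tF(x)+(1-t)F(x')$ for all $x,x'$ and $t\in(0,1)$;
- *ℓ-outer semicontinuous* (ℓ-osc) if $\operatorname{epi}F:=\{(x,y):y\in F(x)+D\}$ is closed (see [8, Proposition 2.6]);
- *locally bounded* if it maps bounded sets to bounded sets;
- *ℓ-bounded from below* if $F(\mathbb R^n)\subset b+D$ for some $b\in\mathbb R^m$.

We study the problem
$$(\mathcal P)\qquad\text{Minimize }F(x)\ \text{ subject to }x\in C,$$
where $C=\operatorname{dom}F\neq\emptyset$. Constraints are included by setting $F(x)=\emptyset$ outside the feasible set. We call $(\mathcal P)$ a *convex problem* if $F$ is ℓ-convex, ℓ-osc and locally bounded. For instance, a continuous function $f:C\to\mathbb R^m$ on a closed convex set defines a convex problem if it is *$D$-convex*, that is, if $\langle\xi,f(\cdot)\rangle$ is convex for all $\xi\in\Xi$.

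A *gauge* is a continuous function $\varphi:\mathbb R^n\to[0,+\infty)$ with $\varphi(w)>0$ for $w\neq0$. From now on $G\subset\mathbb R^m$ is nonempty, $\varphi$ is a gauge, $\mathcal A=(G,\varphi)$ and $\varepsilon>0$.

**Definition 2.1** [8, Definition 3.1] Let $\bar x\in C$. We write

- $\bar x\in\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)$ if no $x\in C$ and $e\in G$ satisfy $F(x)+\varepsilon\varphi(x-\bar x)e\ll_D^\ell F(\bar x)$;
- $\bar x\in\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)$ if no $x\in C$ and $e\in G$ satisfy $F(x)+\varepsilon\varphi(x-\bar x)e\lnsim_D^\ell F(\bar x)$;
- $\bar x\in\ell\text{-PE}(\mathcal P,D,\mathcal A,\varepsilon)$ if $\bar x\in\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)\cap\ell\text{-E}(\mathcal P,K,\mathcal A,\varepsilon)$ for some solid pointed convex cone $K$ with $D\setminus\{0\}\subset\operatorname{int}K$.

These are the generalized *strict weak*, *efficient* and *proper* ε-quasi ℓ-solutions of $(\mathcal P)$, respectively.

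For $\xi\in\Xi$ we set $F_\xi(x):=\inf_{y\in F(x)}\langle\xi,y\rangle$. We shall use the whole family of these functions at once.

**Lemma 2.2** *Let $(\mathcal P)$ be a convex problem, $x,x'\in C$ and $y\in\mathbb R^m$.*

(a) *$C$ is closed and convex. Each $F_\xi$ is finite, convex and lsc on $C$, and it is bounded from below if $F$ is ℓ-bounded from below.*

(b) *$F(x')+y\ll_D^\ell F(x)$ iff $F_\xi(x')+\langle\xi,y\rangle<F_\xi(x)$ for all $\xi\in\Xi$.*

(c) *The set $\{(u,v)\in C\times\mathbb R^m:F(x')+v\ll_D^\ell F(u)\}$ is open in $C\times\mathbb R^m$.*

(d) *If $F(x')+ty\ll_D^\ell F(x)$ and $0<s\le t$, then $F(x'')+sy\ll_D^\ell F(x)$ for $x'':=x+(s/t)(x'-x)$.*

*Proof* (a) If $x^k\in C$ and $x^k\to u$, then any sequence $y^k\in F(x^k)$ has a cluster point. This point lies in $F(u)+D$, so $u\in C$. Convexity of $C$ and finiteness of $F_\xi$ are clear. The other properties are given in [8, Proposition 4.1].

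(b) The infimum $F_\xi(x)$ is attained on the compact set $\operatorname{cl}F(x)$, which is contained in $F(x)+D$. Hence the set relation implies the strict inequalities. Conversely, suppose that some $z\in F(x)$ lies outside the open convex set $F(x')+y+\operatorname{int}D$. Separation gives $\xi\in\Xi$ with $F_\xi(x)\le\langle\xi,z\rangle\le F_\xi(x')+\langle\xi,y\rangle$.

(c) Let $(u^k,v^k)\to(u,v)$ and $z^k\in F(u^k)$ with $z^k-v^k\notin F(x')+\operatorname{int}D$. A cluster point $z$ of $\{z^k\}$ satisfies $z\in F(u)+D$ and $z-v\notin F(x')+\operatorname{int}D$. So $F(x')+v\ll_D^\ell F(u)$ fails, and the complement of the set is closed.

(d) This follows from (b) and the convexity of $F_\xi$. □

By (b), $\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)\subset\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)$ for convex problems.

The next lemma is a form of the Fan–Browder theorem [2, 6]. We write $Q^{-1}(v):=\{x:v\in Q(x)\}$.

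**Lemma 2.3** *Let $C\subset\mathbb R^n$ be nonempty and convex. Let $Q:C\rightrightarrows C$ be such that $Q^{-1}(v)$ is open in $C$ for each $v\in C$. If some finite set $V\subset C$ meets $Q(x)$ for every $x\in C$, then $x\in\operatorname{co}Q(x)$ for some $x\in C$.*

*Proof* Take a partition of unity $\{\beta_v\}_{v\in V}$ on $\operatorname{co}V$ subordinate to the cover $\{Q^{-1}(v)\}_{v\in V}$. Apply Brouwer's theorem to $x\mapsto\sum_v\beta_v(x)v$. □

We also need two consequences of Carathéodory's theorem.

**Lemma 2.4** *Let $x,z\in\mathbb R^n$ and $A\subset\mathbb R^n$.*

(a) *If $x\in\operatorname{co}(A\cup\{z\})$, then $x\in\operatorname{co}\{z,a_1,\dots,a_n\}$ for some $a_1,\dots,a_n\in A\cup\{z\}$.*

(b) *Let $x_0(\cdot),\dots,x_n(\cdot):[0,1]\to\mathbb R^n$ be continuous. Assume that for no $s$ is $x$ in the convex hull of $n$ of the points $x_i(s)$. If $x\in\operatorname{co}\{x_i(0)\}_{i=0}^n$, then $x\in\operatorname{co}\{x_i(1)\}_{i=0}^n$.*

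*Proof* (a) We may assume that $A$ is finite and $x\ne z$. The ray from $z$ through $x$ leaves the polytope $\operatorname{co}(A\cup\{z\})$ through a face of dimension at most $n-1$. Apply Carathéodory's theorem in that face.

(b) The set of $s$ with $x\in\operatorname{co}\{x_i(s)\}_{i=0}^n$ is closed. For such $s$, the hypothesis and Carathéodory's theorem show that the points are affinely independent and that $x$ has positive barycentric coordinates. So the set is also open in $[0,1]$. □

## 3 Consistency conditions

We begin with the hull of $G$ that is relevant in dimension $n$.

**Definition 3.1** The set $G^\varphi$ consists of all vectors
$$\frac{\sum_{i=0}^n\mu_i\varphi(w_i)e_i}{\sum_{i=0}^n\mu_i\varphi(w_i)}$$
with nonzero denominator, where $e_i\in G$, $w_i\in\mathbb R^n$, $\mu_i\ge0$, $\sum_i\mu_i=1$ and $\sum_i\mu_iw_i=0$.

Clearly $G^\varphi\subset\operatorname{co}_{n+1}G$. We consider the following conditions:

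**(H1)** $G^\varphi\cap(-\operatorname{int}D)=\emptyset$;

**(H2)** $\operatorname{co}_nG\cap(-D)=\emptyset$;

**(H3)** $\inf_{w\neq0}\varphi(w)/\min\{1,\|w\|\}>0$.

For radial gauges, (H1) has a simple form. For $\theta\in[1/2,1]$ let
$$G_\theta:=\Big\{\sum_{i=0}^n\lambda_ie_i:\ e_i\in G,\ 0\le\lambda_i\le\theta,\ \sum_{i=0}^n\lambda_i=1\Big\}.$$

**Proposition 3.2** *Let $\varphi=\psi(\|\cdot\|)$ be a gauge, and set*
$$\kappa:=\sup_{s,t>0}\frac{\psi(s)/s}{\psi(t)/t},\qquad\theta:=\frac{\kappa}{1+\kappa},$$
*with $\theta:=1$ if $\kappa=+\infty$. Then $G^\varphi\subset G_\theta\subset\operatorname{cl}G^\varphi$. Hence* (H1) *holds iff $G_\theta\cap(-\operatorname{int}D)=\emptyset$.*

*Proof* The first inclusion is trivial if $\kappa=+\infty$. Otherwise $\psi(0)=0$. Take an element of $G^\varphi$, with weights $\lambda_i$ proportional to $\mu_i\psi(\|w_i\|)$. From $\sum_j\mu_jw_j=0$ we get $\mu_i\|w_i\|\le\sum_{j\ne i}\mu_j\|w_j\|$. Therefore $\lambda_i\le\kappa(1-\lambda_i)$, that is, $\lambda_i\le\theta$.

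For the second inclusion, let $h=\sum_i\lambda_ie_i\in G_\theta$ with $\lambda_0=\max_i\lambda_i$.

If $\lambda_0\le1/2$, there are unit vectors $w_i$ with $\sum_i\lambda_iw_i=0$. Indeed, for $n=1$ both weights equal $1/2$, and for $n\ge2$ the weights are the side lengths of a closed, possibly degenerate, planar polygon. Taking $\mu_i=\lambda_i$ gives $h\in G^\varphi$.

If $1/2<\lambda_0<\theta$, the continuity of $\psi$ gives $s,t>0$ with $\lambda_0s/\psi(s)=(1-\lambda_0)t/\psi(t)$. For a unit vector $u$, take $w_0=su$, $w_i=-tu$ for $i\ge1$, and $\mu_i$ proportional to $\lambda_i/\varphi(w_i)$. Again $h\in G^\varphi$.

If $\lambda_0=\theta>1/2$, move the weights slightly towards the uniform ones and pass to the limit. □

Thus $\theta=1/2$ for $\varphi=\|\cdot\|$. On the other hand, $\theta=1$ and $G_\theta=\operatorname{co}_{n+1}G$ for $\psi(t)=1$, $\sqrt t$, $\ln(1+t)$, $\arctan t$ and $\min\{1,t\}$. All these gauges satisfy (H3).

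We now show that the failure of any of the three conditions destroys existence, even for unconstrained single-valued problems.

**Proposition 3.3** *If one of* (H1)–(H3) *fails, then there is a continuous $D$-convex function $f:\mathbb R^n\to D$ whose problem $(\mathcal P)$ satisfies $\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)=\emptyset$. If* (H1) *fails, the same happens for an affine function on a polytope.*

*Proof* Replacing $G$ by $\varepsilon G$, we may assume that $\varepsilon=1$. If (H1) or (H2) fails, we first choose $e_i\in G$, $w_i\in\mathbb R^n$ and $\mu_i>0$, $i=1,\dots,k$, with
$$\sum_i\mu_i=1,\qquad\sum_i\mu_i\varphi(w_i)e_i=-d,\qquad d\in D. \tag{3}$$

*Case 1:* (H1) *fails.* Then (3) holds with $k\le n+1$, $\sum_i\mu_iw_i=0$ and $d\in\operatorname{int}D$. Perturb the $w_i$ slightly to make them affinely independent, and subtract their new weighted mean. As $\varphi$ is continuous, the new vector $d$ still lies in $\operatorname{int}D$.

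*Case 2:* (H2) *fails.* Then $\sum_{i=1}^k\lambda_ie_i\in-D$ with $k\le n$ and $\lambda_i>0$. Take linearly independent vectors $w_i$, and take $\mu_i$ proportional to $\lambda_i/\varphi(w_i)$.

In both cases let $W:=\operatorname{span}\{w_i\}$, and write the orthogonal projection of $x\in\mathbb R^n$ onto $W$ as $\sum_is_i\mu_iw_i$. In Case 2 the numbers $s_i$ are linear functions of $x$. In Case 1 they are unique up to a common additive constant. Set
$$g(x):=\max_is_i-\min_is_i,\qquad Lx:=-\sum_is_i\mu_i\big(\varphi(w_i)e_i+d\big).$$
By (3), neither expression changes when a constant is added to all $s_i$. Hence $g$ is a well-defined seminorm, $L$ is a well-defined linear map, and $\|Lx\|$ is at most a constant multiple of $g(x)$. Choose $N>0$ with $Lx+Ng(x)q\in D$ for all $x$. Put $M:=\max_i1/\mu_i$ and
$$f_0(x):=Lx+N\max\{g(x),M\}\,q.$$
This function is continuous and $D$-convex, with values in $D$.

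Given $x$, let $i$ be an index for which $s_i$ is smallest. Passing from $x$ to $x+w_i$ increases $s_i$ by $1/\mu_i$ and leaves the other numbers unchanged. Therefore $g(x+w_i)\le\max\{g(x),M\}$. Since $Lw_i=-\varphi(w_i)e_i-d$, we obtain
$$f_0(x)-f_0(x+w_i)-\varphi(w_i)e_i\in d+D. \tag{4}$$

In Case 1 the right-hand side of (4) lies in $\operatorname{int}D$, so $f:=f_0$ has no solution. Moreover, $f_0$ is affine on the polytope $\{x\in W:g(x)\le M\}$, and the chosen steps do not leave this polytope. In Case 2 take $f(x):=f_0(x)+\exp(-\sum_js_j)\,q$. The coefficient of the added term decreases strictly along each step, so (4) again shows that no point is a solution.

*Case 3:* (H3) *fails.* Choose $w^k\ne0$ with $\varphi(w^k)/\min\{1,\|w^k\|\}\to0$ and $w^k/\|w^k\|\to v$. Let $f(x):=\exp(-\langle v,x\rangle)q$. For large $k$,
$$a_k:=1-\exp(-\langle v,w^k\rangle)\ge\tfrac13\min\{1,\|w^k\|\},$$
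so $\varphi(w^k)/a_k\to0$. Given $x$ and $e\in G$, for large $k$ we have
$$f(x)-f(x+w^k)-\varphi(w^k)e=a_k\Big(f(x)-\frac{\varphi(w^k)}{a_k}e\Big)\in\operatorname{int}D.\qquad□$$

## 4 Existence results

For a convex problem and $x\in C$, we denote the set of points that improve on $x$ by
$$P(x):=\{x'\in C:\ F(x')+\varepsilon\varphi(x'-x)e\ll_D^\ell F(x)\text{ for some }e\in G\}.$$
Thus $x\in\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)$ iff $P(x)=\emptyset$. By Lemma 2.2(c), the sets $P^{-1}(x')$ are open in $C$. By Lemma 2.2(b), $\varphi(x'-x)>0$ whenever $x'\in P(x)$.

**Lemma 4.1** *If $(\mathcal P)$ is convex and* (H1) *holds, then $x\notin\operatorname{co}P(x)$ for all $x\in C$.*

*Proof* Otherwise $x=\sum_{i=0}^n\mu_ix_i$ is a convex combination of points $x_i\in P(x)$, with associated vectors $e_i\in G$. For every $\xi\in\Xi$,
$$F_\xi(x)\le\sum_i\mu_iF_\xi(x_i)<F_\xi(x)-\varepsilon\Big\langle\xi,\sum_i\mu_i\varphi(x_i-x)e_i\Big\rangle.$$
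As $\sum_i\mu_i(x_i-x)=0$, this produces an element of $G^\varphi\cap(-\operatorname{int}D)$. □

This already settles the case of compact feasible sets.

**Theorem 4.2** *Condition* (H1) *holds iff $\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)\ne\emptyset$ for every convex problem on $\mathbb R^n$ with compact feasible set.*

*Proof* Assume (H1). If $P(x)\ne\emptyset$ for all $x\in C$, then finitely many sets $P^{-1}(v)$ cover $C$, and Lemma 2.3 contradicts Lemma 4.1. The converse follows from Proposition 3.3. □

On an unbounded feasible set, improving points may escape to infinity. If $\varphi$ is bounded, there is no extra cost for this. To deal with it, we replace distant improving points by approximately improving points from a fixed finite set. We use the following uniform version of (H2):

**(H2\*)** There are $\xi_1,\dots,\xi_p\in\Xi$ and $\rho>0$ such that $\max_j\langle\xi_j,h\rangle\ge\rho$ for all $h\in\operatorname{co}_nG$.

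If $G$ is compact, then so is $\operatorname{co}_nG$, and a finite subcover argument shows that (H2\*) is equivalent to (H2). If $D$ is polyhedral, (H2\*) is equivalent to $0\notin\operatorname{cl}(\operatorname{co}_nG+D)$.

**Theorem 4.3** *Assume* (H1), (H2\*) *and* (H3). *If $(\mathcal P)$ is convex and $F$ is ℓ-bounded from below, then $\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)\ne\emptyset$.*

*Proof* Choose $c>0$ with $\varepsilon\varphi(w)\ge c\min\{1,\|w\|\}$ for all $w$. Set
$$f(x):=(F_{\xi_j}(x))_{j=1}^p,\qquad\hat e:=(\langle\xi_j,e\rangle)_{j=1}^p.$$
Inequalities in $\mathbb R^p$ are understood componentwise, and real numbers are identified with constant vectors. The components of $f$ are convex, lsc and bounded from below on $C$. By (H2\*), for $t_i\ge0$, $e_i\in G$ and $\beta\in\mathbb R$,
$$\sum_{i=1}^nt_i\hat e_i<\beta\quad\Longrightarrow\quad\rho\sum_{i=1}^nt_i<\beta. \tag{5}$$

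*Step 1: a finite set of substitutes.* The set $\{\lfloor f(x)/(c\rho)\rfloor:x\in C\}\subset\mathbb Z^p$ is bounded from below. By Dickson's lemma [4], it has finitely many minimal elements, and each of its elements lies above one of them. Choosing one preimage of each minimal element, we get a finite set $Z\subset C$ such that
$$Z_0(x):=\{z\in Z:f(z)<f(x)+c\rho\}\ne\emptyset,\quad\forall x\in C.$$
Put $R:=1+\max_{z\in Z}\|z\|$ and
$$Z_1(x):=\{z\in Z:f(z)+c\hat e<f(x)+c\rho\text{ for some }e\in G\},$$
$$P_0(x):=\{x'\in P(x):\|x'-x\|<1\}.$$
The maps $Z_0$, $Z_1$ and $P_0$ have inverse images that are open in $C$.

Let $x'\in P(x)\setminus P_0(x)$, with associated vector $e$. Then $\varepsilon\varphi(x'-x)\ge c$, so Lemma 2.2(b), (d) give $x''\in C$ with $f(x'')+c\hat e<f(x)$. Taking $z\in Z_0(x'')$, we conclude that
$$\text{some }z\in Z\text{ satisfies }f(z)+c\hat e<f(x)+c\rho\text{ with the same vector }e. \tag{6}$$

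*Step 2: if $x\in C$ and $\|x\|>R$, then $x\notin\operatorname{co}\big(P_0(x)\cup Z_0(x)\cup Z_1(x)\big)$.*

Suppose the contrary, and fix $x_0\in Z_0(x)$. By Lemma 2.4(a), $x=\sum_{i=0}^n\mu_ix_i$ is a convex combination with $x_1,\dots,x_n$ in the above union. Let
$$I:=\{i\ge1:x_i\in P_0(x)\},\qquad J:=\{0,\dots,n\}\setminus I,\qquad\mu_J:=\sum_{i\in J}\mu_i.$$
Lemma 4.1 gives $\mu_J>0$. For suitable $e_i\in G$ we have
$$\begin{aligned}f(x_i)+t_i\hat e_i&<f(x)&&\text{with }t_i\ge c\|x_i-x\|,&&i\in I,\\ f(x_i)+t_i\hat e_i&<f(x)+c\rho&&\text{with }t_i\in\{0,c\},&&i\in J,\end{aligned}$$
and $t_0=0$. By the convexity of $f$, it follows that $\sum_{i=1}^n\mu_it_i\hat e_i<c\rho\mu_J$. Then (5) yields
$$\sum_{i\in I}\mu_i\|x_i-x\|<\mu_J.$$
On the other hand, $\sum_{i\in I}\mu_i(x_i-x)=\mu_J(x-\bar z)$ for some $\bar z\in\operatorname{co}Z$, and $\|x-\bar z\|>1$. This is a contradiction.

*Step 3: if $x\in C$ and $\|x\|>R$, then $x\notin\operatorname{co}\big(P(x)\cup Z_1(x)\big)$.*

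Suppose that $x\in\operatorname{co}\{x_0,\dots,x_n\}$ with $x_i\in P(x)\cup Z_1(x)$. If $x_i\in P_0(x)\cup Z_1(x)$, put $x_i':=x_i$ and let $e_i$ be a vector witnessing this membership. Otherwise let $e_i$ be a vector associated with $x_i\in P(x)$, and let $x_i'\in Z_1(x)$ be given by (6). In either case, both $u=x_i$ and $u=x_i'$ satisfy
$$f(u)+t(\hat e_i-\rho)<f(x)\quad\text{for some }t>0. \tag{7}$$
By convexity, (7) holds at every point $u=x_i(s):=(1-s)x_i+sx_i'$ with $s\in[0,1]$.

Assume that, for some $s$, the point $x$ is a convex combination of $n$ of the points $x_i(s)$, with weights $\nu_i$. Then (7) gives $\sum_i\nu_it_i\hat e_i<\rho\sum_i\nu_it_i$, which contradicts (5). So Lemma 2.4(b) applies, and
$$x\in\operatorname{co}\{x_0',\dots,x_n'\}\subset\operatorname{co}\big(P_0(x)\cup Z_1(x)\big).$$
This contradicts Step 2.

*Step 4: conclusion.* Suppose that $P(x)\ne\emptyset$ for every $x$ in the compact set $C_0:=\{x\in C:\|x\|\le R+1\}$. For $x\in C$ define
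$$Q(x):=\begin{cases}P(x),&\|x\|\le R,\\ P(x)\cup Z_1(x),&R<\|x\|<R+1,\\ P_0(x)\cup Z_1(x),&\|x\|=R+1,\\ P_0(x)\cup Z_1(x)\cup Z_0(x),&\|x\|>R+1.\end{cases}$$
Each set $Q^{-1}(v)$ is open in $C$, because it is the union of
$$P^{-1}(v)\cap\{\|x\|<R+1\},\qquad\big(P_0^{-1}(v)\cup Z_1^{-1}(v)\big)\cap\{\|x\|>R\},\qquad Z_0^{-1}(v)\cap\{\|x\|>R+1\}.$$
We have $Q(x)\ne\emptyset$ on $C_0$; for $\|x\|=R+1$ this follows from (6). By compactness, some finite set $V_0\subset C$ meets $Q(x)$ for all $x\in C_0$. Then $V_0\cup Z$ meets $Q(x)$ for all $x\in C$. Lemma 2.3 gives a point $x\in\operatorname{co}Q(x)$, which is impossible by Lemma 4.1 and Steps 2 and 3. □

We can now state the main result.

**Theorem 4.4** *Let $G$ be compact. The following assertions are equivalent:*

(a) *For every $\varepsilon>0$ and every convex problem on $\mathbb R^n$ with $F$ ℓ-bounded from below, $\ell\text{-SWE}(\mathcal P,D,\mathcal A,\varepsilon)\ne\emptyset$.*

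(b) *For some $\varepsilon>0$, this set is nonempty for every unconstrained problem given by a continuous $D$-convex function $f:\mathbb R^n\to D$.*

(c) *Conditions* (H1), (H2) *and* (H3) *hold.*

*Proof* The implication (a)⇒(b) is trivial, and (b)⇒(c) follows from Proposition 3.3. Since (H2) implies (H2\*) for compact $G$, (c)⇒(a) follows from Theorem 4.3. □

With a small margin, the same conditions give the two stronger types of solution.

**Corollary 4.5** *Let $G$ be compact, and assume that $(G-\eta q,\varphi)$ satisfies* (H1)–(H3) *for some $\eta>0$. This is the case if $\operatorname{co}_{n+1}G\cap(-D)=\emptyset$ and* (H3) *holds. Then*
$$\emptyset\ne\ell\text{-PE}(\mathcal P,D,\mathcal A,\varepsilon)\subset\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)$$
*for every convex problem with $F$ ℓ-bounded from below. Conversely, if $\ell\text{-E}(\mathcal P,D,\mathcal A,\varepsilon)\neq\emptyset$ for all these problems, then $(G,\varphi)$ satisfies* (H1)–(H3).

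*Proof* The Henig dilating cones $D_\gamma$ are solid, pointed, closed and convex. They satisfy $D\setminus\{0\}\subset\operatorname{int}D_\gamma$ and decrease to $D$ as $\gamma\searrow0$ (see [8, Section 3]). Put $G':=G-\frac\eta2q$. Since $\operatorname{co}G'$ is compact, for small $\gamma$ the cone $K:=D_\gamma$ satisfies
$$h\in\operatorname{co}G'\cap(-K)\quad\Longrightarrow\quad h-\tfrac\eta2q\in-\operatorname{int}D.$$
Hence $(G',\varphi)$ satisfies (H1)–(H3) with respect to $K$.

The map $F$ is ℓ-convex and ℓ-bounded from below with respect to $K$, as $D\subset K$. It is also ℓ-osc with respect to $K$, by local boundedness. Theorem 4.4 therefore gives $\bar x\in\ell\text{-SWE}(\mathcal P,K,(G',\varphi),\varepsilon)$.

Suppose that $F(x)+te\lnsim^\ell_{K'}F(\bar x)$, where $x\in C$, $e\in G$, $t=\varepsilon\varphi(x-\bar x)$ and $K'\in\{D,K\}$. Then $t>0$, for otherwise $x=\bar x$ and the two sets coincide. Consequently
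$$F(\bar x)\subset F(x)+t\big(e-\tfrac\eta2q\big)+\operatorname{int}K,$$
a contradiction. Thus $\bar x\in\ell\text{-PE}(\mathcal P,D,\mathcal A,\varepsilon)$. The converse follows from Proposition 3.3, since $\ell\text{-E}\subset\ell\text{-SWE}$. □

The next example shows that every dimension occurs as a threshold, and that the existence theorems apply to relations with cycles.

**Example 4.6** Let $m\ge2$, $D=\mathbb R^m_+$, $q=(1,\dots,1)$, and let $\varphi\equiv1$ or $\varphi=\|\cdot\|$. Fix $a>m$ and take
$$G:=\{q-au_j:j=1,\dots,m\},$$
where $u_1,\dots,u_m$ is the canonical basis. An improvement is then a gain in all objectives but one, with a limited loss in the remaining one.

Every convex combination of fewer than $m$ points of $G$ has a coordinate equal to $1$. The mean of all $m$ points is $(1-a/m)q\in-\operatorname{int}D$. So (2) fails, while assertion (a) of Theorem 4.4 holds exactly when $n\le m-2$.

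Now let $2\le n\le m-2$ and $\varepsilon=1$. Let $p_1,\dots,p_m$ be the consecutive vertices of a regular polygon in $\mathbb R^n$ with unit sides, with indices taken modulo $m$. Fix $\tau\in(1,a/m)$. Since $\sum_j(q-mu_j)=0$, there are vectors $y_j$ with $y_j-y_{j+1}=\tau(q-mu_j)$. Taking lower convex envelopes in each coordinate gives a continuous $D$-convex function $f$ on the polygon with $f(p_j)=y_j$. We have
$$y_j-y_{j+1}-(q-au_j)=(\tau-1)q+(a-\tau m)u_j\in\operatorname{int}D,$$
so $p_{j+1}\in P(p_j)$ for all $j$.

This problem has solutions, although no real function, linear or not, decreases strictly along all improvements. Its restriction to $\{p_1,\dots,p_m\}$ has none. Hence convexity cannot be omitted from Theorems 4.2–4.4.

**Remark 4.7** In items 1 and 2 we take $D=\mathbb R^2_+$.

1. The gauge matters. Let $n=1$ and $G=\{(1,-2),(-6,3)\}$. Then (H1)–(H3) hold for $\varphi=|\cdot|$. For $\varphi\equiv1$, (H1) fails, because $\frac34(1,-2)+\frac14(-6,3)\in-\operatorname{int}D$.

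2. Compact and unbounded feasible sets behave differently. For $G=\{(1,-1),(-1,1)\}$, (H1) holds in every dimension, whereas (H2) holds only for $n=1$.

3. If $n\ge m$ and $G$ is compact, then (H1) and (H2) together are equivalent to (2). Indeed, a point of $\operatorname{co}G\cap(-D)$ can be moved in the direction $-q$ to the boundary of $\operatorname{co}G$, where it belongs to $\operatorname{co}_mG$. So the new range is $n<m$.

4. Compactness of $G$ cannot be dropped from Theorem 4.4. Let $n=1$, $\varphi\equiv1$, $\varepsilon=1$ and $D=\mathbb S^2_+\times\mathbb R_+$, where $\mathbb S^2_+$ is the cone of positive semidefinite $2\times2$ matrices. The set $G:=\{(e,0):\lambda_{\max}(e)\ge1/2\}$ satisfies (H1)–(H3). Consider the $D$-convex function $f(t):=(A(t),\exp(-t))\in D$, where $A(t):=(t,1)^\top(t,1)$. Testing with the vector $(1,-s)$ gives
$$\lambda_{\max}\big(A(t)-A(s)\big)\ge\frac{(t-s)^2}{1+s^2}>\frac34$$
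for large $s>t$. Then $e:=A(t)-A(s)-\frac14I$ shows that $s\in P(t)$. So there is no solution.

## 5 Ekeland variational principle

In this section the gauge is the norm and $G$ is an arbitrary nonempty set. By Proposition 3.2, (H1) now reads
$$G_{1/2}\cap(-\operatorname{int}D)=\emptyset. \tag{8}$$
The role of δ-minimizers is played by the solutions associated with the constant gauge $1$. We do not assume that $F$ is bounded from below.

**Theorem 5.1** *Assume* (8). *Let $(\mathcal P)$ be convex, $\delta>0$ and $x_0\in\ell\text{-SWE}(\mathcal P,D,(\operatorname{co}_nG,1),\delta)$. Then there exists $\bar x\in C$ such that*

(a) *$\bar x\in\ell\text{-SWE}(\mathcal P,D,(G,\|\cdot\|),\varepsilon)$;*

(b) *$\|\bar x-x_0\|\le\delta/\varepsilon$.*

*If $G$ is compact, then $\bar x$ can be chosen so that, in addition,*

(c) *$F(\bar x)+\varepsilon th\le_D^\ell F(x_0)$ for some $h\in\operatorname{co}_nG$ and $t\in[\|\bar x-x_0\|,\delta/\varepsilon]$. If moreover $G\subset D$, one can take $t=\|\bar x-x_0\|$.*

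*Proof* Let $S$ be the set of $x\in C$ such that
$$F(x)+\varepsilon th\ll_D^\ell F(x_0)\quad\text{for some }h\in\operatorname{co}_nG\text{ and }t\ge\|x-x_0\|.$$
By Lemma 2.2(d) and the hypothesis on $x_0$, any such $t$ satisfies $\varepsilon t<\delta$. Hence $S_0:=\{x_0\}\cup\operatorname{cl}S$ is a compact subset of $C$, and all its points satisfy (b).

Suppose that $P(x)\ne\emptyset$ for all $x\in S_0$. Put $Q(x):=P(x)$ for $x\in S_0$, and $Q(x):=P(x)\cup\{x_0\}$ for $x\in C\setminus S_0$. The sets $Q^{-1}(v)$ are open in $C$. Finitely many of them cover $S_0$, and $Q^{-1}(x_0)$ covers the rest of $C$. Lemma 2.3 gives a point $x\in\operatorname{co}Q(x)$.

By Lemma 4.1, $x\notin S_0$. By Lemmas 2.4(a) and 4.1, we can write $x$ as a convex combination
$$x=\mu_0x_0+\sum_{i=1}^k\mu_ix_i,\qquad k\le n,\quad0<\mu_0<1,\quad x_i\in P(x).$$
Let $e_i\in G$ be associated with $x_i$, and set
$$t:=\frac1{\mu_0}\sum_{i=1}^k\mu_i\|x_i-x\|,\qquad h:=\frac1{\mu_0t}\sum_{i=1}^k\mu_i\|x_i-x\|e_i\in\operatorname{co}_nG.$$
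Since $\mu_0(x-x_0)=\sum_{i=1}^k\mu_i(x_i-x)$, we have $t\ge\|x-x_0\|>0$. For every $\xi\in\Xi$,
$$F_\xi(x)\le\mu_0F_\xi(x_0)+\sum_{i=1}^k\mu_iF_\xi(x_i)<\mu_0F_\xi(x_0)+(1-\mu_0)F_\xi(x)-\varepsilon\mu_0t\langle\xi,h\rangle.$$
Thus $F_\xi(x)+\varepsilon t\langle\xi,h\rangle<F_\xi(x_0)$ for all $\xi\in\Xi$. So $x\in S$, a contradiction. Therefore some $\bar x\in S_0$ satisfies (a).

Now let $G$ be compact. If $\bar x=x_0$, then (c) holds with $t=0$. Otherwise take $x^j\in S$ with $x^j\to\bar x$. We may assume that the associated pairs $(t_j,h_j)$ converge to some $(t,h)$. For $y\in F(x_0)$ we have $(x^j,y-\varepsilon t_jh_j)\in\operatorname{epi}F$, and this set is closed. Hence $y\in F(\bar x)+\varepsilon th+D$. If $G\subset D$, then $h\in D$ and $t$ may be decreased to $\|\bar x-x_0\|$. □

We next determine all the sets that can take the place of $\operatorname{co}_nG$ in this principle.

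**Theorem 5.2** *Let $H\subset\mathbb R^m$ be nonempty with $0\notin\operatorname{cl}(H+D)$. The following assertions are equivalent:*

(a) *For every convex problem on $\mathbb R^n$ and all $\varepsilon,\delta>0$, each point of $\ell\text{-SWE}(\mathcal P,D,(H,1),\delta)$ lies within distance $\delta/\varepsilon$ of a point of $\ell\text{-SWE}(\mathcal P,D,(G,\|\cdot\|),\varepsilon)$.*

(b) *Condition* (8) *holds, and for every $h\in\operatorname{co}_nG$ there is $s\in(0,1]$ with $sh\in\operatorname{cl}(H+D)$.*

*Proof* (b)⇒(a). Suppose that $F(x)+\delta h\ll_D^\ell F(x_0)$ with $h\in\operatorname{co}_nG$. By Lemma 2.2(d), $F(x'')+\delta sh\ll_D^\ell F(x_0)$ for some $x''\in C$. By Lemma 2.2(c), we may replace $sh$ by a nearby point of $H+D$, and then by a point of $H$. Hence
$$\ell\text{-SWE}(\mathcal P,D,(H,1),\delta)\subset\ell\text{-SWE}(\mathcal P,D,(\operatorname{co}_nG,1),\delta),$$
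and Theorem 5.1 applies.

(a)⇒(b). If (8) fails, Proposition 3.3 gives a function $f:\mathbb R^n\to D$ without solutions for $(G,\|\cdot\|)$. For large $\delta$ we have $f(0)/\delta\notin H+D$. This implies $0\in\ell\text{-SWE}(\mathcal P,D,(H,1),\delta)$, which contradicts (a).

Next let $h=\sum_{i=1}^k\lambda_ie_i\in\operatorname{co}_nG$, with $k\le n$ and $\lambda_i>0$, and let $\eta\in(0,1)$. Choose linearly independent unit vectors $w_i$ so close to each other that $w:=\sum_i\lambda_iw_i$ satisfies $\|w\|>1-\eta$. Consider the linear problem given by
$$C:=\Big\{\sum_is_i\lambda_iw_i:\ 0\le s_i\le1,\ \max_is_i-\min_is_i\le\eta\Big\},$$
$$f\Big(\sum_is_i\lambda_iw_i\Big):=-\sum_is_i\lambda_i(e_i+\eta q),$$
with $\varepsilon=1$ and $\delta=1-\eta$.

If $x\in C\setminus\{w\}$, we can increase a smallest coordinate $s_i$ slightly and remain in $C$. The new point $x'$ satisfies
$$f(x')+\|x'-x\|e_i=f(x)-\eta\|x'-x\|q,$$
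so $x'\in P(x)$. Hence $w$ is the only possible solution for $(G,\|\cdot\|)$.

As $\|w\|>\delta$, assertion (a) implies that $0\notin\ell\text{-SWE}(\mathcal P,D,(H,1),\delta)$. So there are $s_i\in[0,1]$, differing by at most $\eta$, with
$$\frac1{1-\eta}\sum_is_i\lambda_i(e_i+\eta q)\in H+D.$$
Letting $\eta\searrow0$ along a subsequence gives $sh\in\operatorname{cl}(H+D)$ for some $s\in[0,1]$. The hypothesis on $H$ excludes $s=0$. □

For the norm gauge, we obtain existence with an explicit radius for any cone $D$ and possibly unbounded $G$.

**Corollary 5.3** *Assume* (8) *and $\rho:=\inf\{\sigma_\Xi(h):h\in\operatorname{co}_nG\}>0$. Let $(\mathcal P)$ be convex, and let $x_0\in C$ and $\delta>0$ satisfy*
$$F(x_0)\le_D^\ell F(x)+\delta q,\quad\forall x\in C.$$
*Then $\ell\text{-SWE}(\mathcal P,D,(G,\|\cdot\|),\varepsilon)$ contains a point within distance $\delta/(\rho\varepsilon)$ of $x_0$. If $F$ is ℓ-bounded from below, such a number $\delta$ exists for every $x_0\in C$.*

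*Proof* We have $F_\xi(x_0)\le F_\xi(x)+\delta$ for all $\xi\in\Xi$ and $x\in C$. Hence $F(x)+(\delta/\rho)h\ll_D^\ell F(x_0)$ would imply $\sigma_\Xi(h)<\rho$. So Theorem 5.1 applies with $\delta/\rho$ in place of $\delta$. If $F(\mathbb R^n)\subset b+D$, choose $y_0\in F(x_0)$ and $\delta>0$ with $b+\delta q-y_0\in D$. □

We close with two applications in which the sets $G$ are unbounded and in general violate (2). Part (a) is an approximate version of Greenberg's theorem [7] for convex functions that needs neither compactness nor coercivity. Part (b) is a counterpart for eigenvalues. We denote by $\mathbb S^d$ the space of real symmetric $d\times d$ matrices, ordered by the positive semidefinite cone.

**Corollary 5.4** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex.*

(a) *Let $f_1,\dots,f_m:C\to\mathbb R$ be continuous, convex and bounded from below, and let $\varphi$ satisfy* (H3). *Then there is $\bar x\in C$ such that, for each $x\in C$, the inequality*
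$$f_i(\bar x)\le f_i(x)+\varepsilon\varphi(x-\bar x)$$
*holds for at least $\lceil m/(n+1)\rceil$ indices $i$.*

(b) *Let $f:C\to\mathbb S^d$ be continuous and convex for the semidefinite order. Let $x_0\in C$ and $\delta>0$ satisfy $f(x_0)\preceq f(x)+\delta I$ for all $x\in C$. Then there is $\bar x\in C$ with $\|\bar x-x_0\|\le\delta/\varepsilon$ such that, for each $x\in C$, at least $\lceil d/(n+1)\rceil$ eigenvalues of $f(x)-f(\bar x)$, counted with multiplicity, are greater than or equal to $-\varepsilon\|x-\bar x\|$.*

*Proof* (a) Let $r:=\lceil m/(n+1)\rceil$, $D=\mathbb R^m_+$ and $q=(1,\dots,1)$. Let $G$ be the set of vectors with at most $r-1$ coordinates smaller than $1$. Since $(n+1)(r-1)<m$, every element of $\operatorname{co}_{n+1}G$ has a coordinate that is at least $1$. So (H1) and (H2\*) hold, and Theorem 4.3 gives a solution $\bar x$.

Suppose that the inequality holds for fewer than $r$ indices at some $x$. Then $x\ne\bar x$. Let $e$ have sufficiently negative coordinates at those indices and coordinates $1$ elsewhere. Then $e\in G$ and $x\in P(\bar x)$, a contradiction.

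(b) Let $r:=\lceil d/(n+1)\rceil$ and $q=I$, so that $\sigma_\Xi=\lambda_{\max}$. Let $G$ be the set of matrices with at most $r-1$ eigenvalues smaller than $1$. Each $e\in G$ satisfies $v^\top ev\ge\|v\|^2$ on a subspace of codimension at most $r-1$. Any $n+1$ such subspaces share a nonzero vector. Hence $\lambda_{\max}\ge1$ on $\operatorname{co}_{n+1}G$, and Corollary 5.3 gives a solution $\bar x$ with $\|\bar x-x_0\|\le\delta/\varepsilon$.

Suppose that the assertion fails at some $x$. Then $t:=\varepsilon\|x-\bar x\|>0$, and at least $d-r+1$ eigenvalues of $f(\bar x)-f(x)$ exceed $t$. For small $\eta>0$, the matrix $e:=(f(\bar x)-f(x))/t-\eta I$ belongs to $G$ and shows that $x\in P(\bar x)$, a contradiction. □

**Remark 5.5** For radial gauges, the number $r=\lceil m/(n+1)\rceil$ in part (a) cannot be increased. Allow $r$ coordinates smaller than $1$ in the definition of $G$. Then the exceptional coordinates of $n+1$ vectors of $G$ can cover all indices. If those coordinates are sufficiently negative and the others equal $1$, the mean of these vectors lies in $G_{1/2}\cap(-\operatorname{int}D)$. Propositions 3.2 and 3.3 then provide a counterexample. Diagonal matrices give the same conclusion for part (b).
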